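\documentclass[11pt]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{question}{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\sA}{{\mathbb{A}}}
\newcommand{\sB}{{\mathbb{B}}}
\newcommand{\sG}{{\mathbb{G}}}
\newcommand{\sH}{{\mathbb{H}}}
\newcommand{\sI}{{\mathbb{I}}}
\newcommand{\sK}{{\mathbb{K}}}
\newcommand{\sS}{{\mathbb{S}}}
\newcommand{\sU}{{\mathbb{U}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
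\newcommand{\E}{\mathbf{E}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\disc}{\operatorname{disc}}

\title[A Non-Asymptotic Landau--Widom Law]{A Non-Asymptotic Landau--Widom Law on Abelian Groups: Applications to Rough Sets and High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\sA$ and $\sB$ be sets of finite measure in a locally compact abelian group and its dual. Zhu and Wakin approximated the number of eigenvalues of the time-frequency limiting operator above a level $\lambda\in(0,1)$ by $|\sA||\sB|$. We supply a second term, $V\log\frac{1-\lambda}{\lambda}$, where $V=\sum_l\lambda_l(1-\lambda_l)$. On every group the error is at most $CV\varepsilon^c/(\lambda(1-\lambda))$, where $C,c>0$ are absolute constants and $\varepsilon$ is an explicit parameter of the two sets. This parameter need not be small, and we estimate it in two settings. On any finite product of the groups $\R$, $\Z$, $\T$ and $\Z_N$, for any two sets whose perimeters have finite product $M$, the error is at most $CM\log^{1-c}(e+|\sA||\sB|/M)/(\lambda(1-\lambda))$. This saves a power of the logarithm, with no smoothness assumption and no dependence on the dimension. For two convex bodies in $\R^d$, the error at a fixed level is $o(V)$ whenever an affine invariant ratio of volume to surface tends to infinity faster than every power of $d$.
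\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the way in which the eigenvalues of a time-frequency limiting operator pass from $1$ to $0$. We begin by recalling the setting and what is known.

\subsection{Time-frequency limiting operators}

Let $\sG$ be a locally compact abelian group, and let $\sA\subset\sG$ and $\sB\subset\widehat\sG$ have finite Haar measures $|\sA|$ and $|\sB|$. Write $\mathcal T_\sA$ for the projection onto signals supported in $\sA$ and $\mathcal B_\sB$ for the projection onto signals with spectrum in $\sB$. The operator
\[
\cO_{\sA,\sB}=\mathcal T_\sA\mathcal B_\sB\mathcal T_\sA
\]
has eigenvalues $\lambda_l\in[0,1]$ with sum $|\sA||\sB|$. For $0<\lambda<1$ put
\[
\cN(\lambda)=\#\{l:\lambda_l>\lambda\},\qquad V=\sum_l\lambda_l(1-\lambda_l).
\]
The number $\cN(\lambda)$ is the effective dimension, at accuracy $\sqrt\lambda$, of the band-limited signals of unit energy observed on $\sA$.

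The main theorem of Zhu and Wakin \cite[Theorem 3]{ZW}, which extends a Euclidean result of Landau \cite{L75}, states that $V=o(|\sA|)$ and $\cN(\lambda)=|\sA||\sB|+o(|\sA|)$ when $\sB$ is fixed and $\sA$ grows to fill $\sG$. (The growth must be understood in the sense of F{\o}lner; see Remark~\ref{rem:folner}.) The argument amounts to the bound
\begin{equation}\label{eq:first}
\big|\cN(\lambda)-|\sA||\sB|\big|\le\frac{V}{\lambda(1-\lambda)}.
\end{equation}
Questions 3 and 4 of \cite{ZW} ask for non-asymptotic information on the transition region and on the index at which the eigenvalues cross $\frac12$. The other results on general groups that we know of \cite{Bedos,CM,Schroth} also concern the first term.

\subsection{The shape of the transition region}

\subsubsection{Asymptotic results}
More is known on $\R^d$ when $\sA=\tau\sA_0$ is a dilate of a fixed set. As $\tau\to\infty$,
\begin{equation}\label{eq:LW}
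\cN(\lambda)=|\sA||\sB|+V\log\frac{1-\lambda}{\lambda}+o(\tau^{d-1}\log\tau),\qquad
V\sim\frac{\tau^{d-1}\log\tau}{4\pi^2}\int_{\partial\sA_0}\int_{\partial\sB}|n_{\sA_0}\cdot n_\sB|,
\end{equation}
where $n$ denotes the unit normal. Landau and Widom \cite{LW} proved this for finite unions of intervals. In higher dimensions it was conjectured by Widom \cite{W82} and proved by Sobolev \cite{Sob13,Sob15} for piecewise smooth domains. Fournais, Dam Larsen, Seiringer and Solovej \cite{FDSS} recently extended the underlying trace formula to all sets of finite measure and finite perimeter; see \cite[(1.12)]{KDL} for the statement.

\subsubsection{Non-asymptotic results}
A second line of work bounds the number of eigenvalues in $(\lambda,1-\lambda)$ from above. We refer to \cite{KRD} for intervals, to \cite{GHM} for multiband prolate matrices, to \cite{MRS,KDL,AHIM} for domains in $\R^d$, and to \cite{HIM} for bounds on $V$ for rough domains. These results give the order of magnitude of the second term in \eqref{eq:LW}, in several cases down to very small $\lambda$, but not the term itself. For intervals, Landau \cite{L93} located the crossing of $\frac12$ to within a bounded number of indices.

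\subsection{Contribution and paper organization}

We turn the first formula in \eqref{eq:LW} into an inequality that holds on every locally compact abelian group, with absolute constants (Theorem~\ref{thm:main}). Its error term involves a parameter computed from the translates and Fourier transforms of the two sets, and it improves on \eqref{eq:first} whenever this parameter is small.

For sets of finite perimeter in the classical groups, we deduce a remainder that depends only on the measures and perimeters and saves a power of the logarithm (Theorem~\ref{thm:per}). In particular, the remainder in the first formula of \eqref{eq:LW} is $O(\tau^{d-1}\log^{1-c}\tau)$ for all the sets treated in \cite{FDSS}. Corollary~\ref{cor:lca} gives a version in the setting of \cite{ZW}, for a fixed band of finite perimeter and an arbitrary set $\sA$. For convex bodies we obtain a law in which the dimension may grow (Theorem~\ref{thm:convex}). To our knowledge, no rate was known under the sole assumption of finite perimeter, and no second term was known on general groups.

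Section~\ref{sec:prelim} introduces the quantities that enter the bounds. Section~\ref{sec:main} states the results and some questions. The proofs are in the appendices and do not use \eqref{eq:LW}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $C$ and $c$ are positive absolute constants unless stated otherwise. Their values may change from one statement to the next.

\subsection{Harmonic analysis on locally compact abelian groups}

We write groups additively, and $\chi_\eta(g)$ is the value of the character $\eta\in\widehat\sG$ at $g\in\sG$. The Fourier transform is $\widehat f(\eta)=\int f\,\overline{\chi_\eta}$, and the Haar measures are normalized to make it unitary. The operator $\mathcal B_\sB$ is convolution with $K(g)=\int_\sB\chi_\xi(g)\dif\xi$. We put $a=1_\sA$ and $b=1_\sB$, and define the symmetric measures
\[
\dif\nu_\sA(\eta)=|\widehat a(\eta)|^2\dif\eta\ \text{ on }\widehat\sG,\qquad
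\dif\nu_\sB(g)=|K(g)|^2\dif g\ \text{ on }\sG.
\]
Their masses are $|\sA|$ and $|\sB|$.

\subsection{Translates of the two sets}

By Parseval's theorem,
\begin{align*}
\omega_\sA(g)&:=|\sA\setminus(\sA+g)|=\int(1-\re\chi_\eta(g))\dif\nu_\sA(\eta),\\
\omega_\sB(\eta)&:=|\sB\setminus(\sB+\eta)|=\int(1-\re\chi_\eta(g))\dif\nu_\sB(g).
\end{align*}
Define a measure on $\sG\times\widehat\sG$ by $\dif\mu=(1-\re\chi_\eta(g))\dif\nu_\sB(g)\dif\nu_\sA(\eta)$. Since $\sum_l\lambda_l^2=\int_\sA\int_\sA|K(x-y)|^2\dif x\dif y$, we have the familiar identity
\begin{equation}\label{eq:V}
V=\int\omega_\sA\dif\nu_\sB=\int\omega_\sB\dif\nu_\sA=\mu(\sG\times\widehat\sG).
\end{equation}
Thus $V$ can be computed without knowing the eigenvalues. If $V=0$, then $\cN(\lambda)=|\sA||\sB|$ exactly. We assume from now on that $V>0$.

The functions $\omega_\sA$ and $\omega_\sB$ are subadditive. Hence, for a positive integer $m$,
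\[
\delta_\sA(g)=\omega_\sA(g)-\frac{\omega_\sA(mg)}m\qquad\text{and}\qquad
\delta_\sB(\eta)=\omega_\sB(\eta)-\frac{\omega_\sB(m\eta)}m
\]
are nonnegative. Because $\chi_\eta(mg)=\chi_{m\eta}(g)$, they have the same integral:
\begin{equation}\label{eq:D}
D_m:=\int\delta_\sA\dif\nu_\sB=\int\delta_\sB\dif\nu_\sA\in[0,V].
\end{equation}
The number $\delta_\sA(g)$ vanishes exactly when almost every progression $x,x+g,\dots,x+mg$ passes between $\sA$ and its complement at most once. So $D_m$ measures how far the sets are from behaving like half-spaces.

\subsection{Perimeter in the classical groups}\label{sec:classical}

We call $\sG$ \emph{classical} if it is a finite product of groups $\R$, $\Z$, $\T=\R/\Z$ and $\Z_N=\Z/N\Z$, where $N$ may vary among the factors. The dual factors are $\R$, $\T$, $\Z$ and $N^{-1}\Z/\Z$, with $\chi_\eta(g)=e^{2\pi i g\cdot\eta}$. A point of a discrete factor has mass equal to the spacing of that factor.

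Replacing each such point by an interval of that length turns $\sA$ into a subset $\widetilde\sA$ of a product of lines and circles. The \emph{perimeter} $P_\sA$ is the total variation of $\nabla1_{\widetilde\sA}$, and $P_\sB$ is defined in the same way. In $\R^d$ this is the usual perimeter, and in $\Z^d$ it is the number of edges leaving the set.

\section{Eigenvalue Distribution in the Transition Region}\label{sec:main}

\subsection{A two-term formula on general groups}

Consider the probability measure $\sigma$ on $[0,1]$ that gives mass $\lambda_l(1-\lambda_l)/V$ to each eigenvalue $\lambda_l$. The Landau--Widom law says that $\sigma$ is nearly uniform, and we quantify this by
\[
\disc(\sA,\sB)=\sup_{0\le x\le1}\big|\sigma([0,x])-x\big|.
\]

\begin{thm}\label{thm:main}
Let $\sG$ be any locally compact abelian group, and let $\sA\subset\sG$ and $\sB\subset\widehat\sG$ have finite measure, with $V>0$. Put $L=1+\log(|\sA||\sB|/V)$, and for an integer $r\ge2$ put
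\begin{equation}\label{eq:eps}
\varepsilon_r=\frac{D_{r^5}}V+L^2\left(\frac1{r^2}+\frac{\mu\{(g,\eta):\omega_\sA(g)\,\omega_\sB(\eta)\le V/r\}}V\right).
\end{equation}
Then $\disc(\sA,\sB)\le C\varepsilon_r^{\,c}$, and for every $\lambda\in(0,1)$,
\begin{equation}\label{eq:main}
\left|\cN(\lambda)-|\sA||\sB|-V\log\frac{1-\lambda}\lambda\right|
\le\frac{2V\disc(\sA,\sB)}{\lambda(1-\lambda)}
\le\frac{CV\min(1,\varepsilon_r)^c}{\lambda(1-\lambda)}.
\end{equation}
\end{thm}

Theorem~\ref{thm:main} is proved in Appendix~\ref{app:main}. The first term of $\varepsilon_r$ is the essential one. In our applications the second becomes negligible when $r$ is a fixed power of the logarithm and the dimension, while the bound for the first grows only logarithmically in $r$.

\begin{remark}\label{rem:folner}
Suppose that $\sB$ is fixed and that $\sA_n$ is a F{\o}lner sequence, so that $\omega_{\sA_n}(g)=o(|\sA_n|)$ for every $g$. Then \eqref{eq:V} and dominated convergence give $V=o(|\sA_n|)$, and \eqref{eq:main} contains the conclusion of \cite[Theorem 3]{ZW}. The role of the F{\o}lner condition in such theorems is well known \cite{Bedos,Schroth}.

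It is not enough that $\sA_n$ exhausts $\sG$, which is the hypothesis as worded in \cite{ZW}. Take $\sG=\Z$ and $\sB=[0,\frac12)$, and let $\sA_n$ consist of the integers in $[-n,n]$ and the even integers in $[-n^2,n^2]$. Since $K$ vanishes at the nonzero even integers, all but $O(n)$ of the $|\sA_n|\sim n^2$ eigenvalues equal $\frac12$. This example also shows that $\sigma$ need not be close to uniform, so some parameter such as $\varepsilon_r$ is unavoidable.
\end{remark}

\begin{remark}
Operator proofs of the strong Szeg\H{o} theorem, such as \cite{W76}, split a symbol into its analytic and coanalytic parts. Our proof follows that idea. A general group has no such splitting, and we replace it by an average along arithmetic progressions (Lemma~\ref{lem:lines}). Detecting half-spaces through monotonicity along lines, and charging its failure at all scales to the perimeter, are ideas familiar from the work of Cheeger, Kleiner and Naor \cite{CKN}.
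\end{remark}

\subsection{Application: Sets of finite perimeter}

\begin{thm}\label{thm:per}
Let $\sG$ be a classical group, and let $\sA$ and $\sB$ have finite measure and finite, nonzero perimeter. Put $M=P_\sA P_\sB$ and $\Lambda=\log(e+|\sA||\sB|/M)$. Then $V\le2M\Lambda$, and for every $\lambda\in(0,1)$,
\begin{equation}\label{eq:per}
\left|\cN(\lambda)-|\sA||\sB|-V\log\frac{1-\lambda}\lambda\right|\le\frac{CM\Lambda^{1-c}}{\lambda(1-\lambda)}.
\end{equation}
In particular, $\big|\cN(\tfrac12)-|\sA||\sB|\big|\le CM\Lambda^{1-c}$.
\end{thm}

The constants do not depend on the number or the orders of the factors, so both sets and the group may vary together. The second term exceeds the error whenever $\lambda\ne\frac12$ is fixed and $V$ is much larger than $M\Lambda^{1-c}$. This is the case for large dilates, where $V$ has order $M\Lambda$ by \eqref{eq:LW}. Note that \eqref{eq:per} uses the exact value of $V$; we claim no rate in the asymptotic formula for $V$.

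We now return to a fixed band in an arbitrary group. A compactly generated open subgroup $\sH\subset\sG$ has the form $\R^{d_1}\times\Z^{d_2}\times\sK$ with $\sK$ compact. Its dual $\widehat\sH$ is a disjoint union of copies of $\R^{d_1}\times\T^{d_2}$. We say that $\sB$ has \emph{finite perimeter over $\sH$} if it is the preimage, under the restriction map $\widehat\sG\to\widehat\sH$, of a set whose measure and perimeter, summed over these copies, are finite.

\begin{cor}\label{cor:lca}
Let $\sG$ be any locally compact abelian group, let $\sB$ have finite perimeter over $\sH$, and let $\sH_0$ be a compact neighborhood of $0$ that generates $\sH$. There is a constant $C'=C'(\sB,\sH_0)$ such that, for every $\sA$ of finite measure with $S=\sup_{g\in\sH_0}\omega_\sA(g)>0$ and every $\lambda\in(0,1)$,
\[
V\le C'S\log\Big(e+\frac{|\sA|}S\Big),\qquad
\left|\cN(\lambda)-|\sA||\sB|-V\log\frac{1-\lambda}\lambda\right|
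\le\frac{C'S}{\lambda(1-\lambda)}\log^{1-c}\Big(e+\frac{|\sA|}S\Big).
\]
\end{cor}

Both results are proved in Appendix~\ref{app:per}. They give partial answers to Questions 3 and 4 of \cite{ZW}. For very small $\lambda$ and more regular sets, the upper bounds in \cite{KRD,KDL,AHIM}, which are logarithmic in $1/\lambda$, remain stronger.

\subsection{Application: Convex bodies in high dimensions}

For convex bodies we can also bound $V$ from below. This gives a relative error that is affine invariant and depends only logarithmically on the dimension.

\begin{thm}\label{thm:convex}
Let $\sA,\sB\subset\R^d$ be convex bodies. Put $I=\int_{\partial\sA}\int_{\partial\sB}|n_\sA\cdot n_\sB|$ and $\Lambda_0=\log(e+|\sA||\sB|/I)$. Then
\[
\disc(\sA,\sB)\le C\left(\frac{\log(ed\Lambda_0)}{\Lambda_0}\right)^{c}.
\]
\end{thm}

The proof is in Appendix~\ref{app:convex}. By \eqref{eq:main}, for fixed $\lambda$ we have $\cN(\lambda)=|\sA||\sB|+V\log\frac{1-\lambda}\lambda+o(V)$ along any sequence of pairs of convex bodies with $\Lambda_0/\log(ed)\to\infty$.

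\subsection{Questions}

Our exponent $c$ is small, and we have not tried to optimize it. The right side of \eqref{eq:per} cannot be $o(M)$: for two intervals $M=4$, and $\cN(\frac12)$ is an integer.

\begin{question}
Does \eqref{eq:per} hold with $c=1$ for all sets of finite perimeter?
\end{question}

\begin{question}
Can the last term in \eqref{eq:eps} be dropped?
\end{question}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We compare a Fredholm determinant with the value predicted by the strong Szeg\H{o} formula. To do so, we smooth $a$ one scale at a time until it disappears, and bound the change in the difference at each step.

Write $\cQ=\mathcal B_\sB$, $\cQ^\perp=1-\cQ$ and $\Delta_gf(x)=f(x+g)-f(x)$. We identify bounded functions with multiplication operators. For bounded $f\in L_2(\sG)$, Parseval's theorem gives
\begin{equation}\label{eq:J}
J(f):=\int|\widehat f|^2\omega_\sB\dif\eta=\frac12\int\|\Delta_gf\|_2^2\dif\nu_\sB(g)
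=\frac12\|[\cQ,f]\|_\HS^2=\|\cQ f\cQ^\perp\|_\HS^2,
\end{equation}
where $\|\cdot\|_\HS$ is the Hilbert--Schmidt norm. In particular $J(a)=V$. For $f\in L_1(\sG)$, the operator $\cQ f\cQ$ has trace $|\sB|\int f$ and trace norm at most $|\sB|\|f\|_1$.

Fix $\theta\in\mathbb C$ with $|\im\theta|<\pi$, and put $\kappa=e^{|\re\theta|}/\cos(\frac12\im\theta)$. In this appendix, $\lesssim$ hides a factor $C\kappa^C$.

\subsection{A determinant and its derivative}

Let $\sU$ be the convex set of all $u\in L_1(\sG)$ with $0\le u\le1$. For $u\in\sU$ put $w=e^{\theta u}$. Then $\re(e^{-i\im\theta/2}w)\ge1/\kappa$. Hence $\cQ w\cQ$, acting on the range of $\cQ$, has no spectrum in $(-\infty,0]$ and has an inverse of norm at most $\kappa$. Let $\cR$ be this inverse, extended by zero on the range of $\cQ^\perp$. Define
\[
\cX_u=\cR w-\cQ=\cR w\cQ^\perp,\qquad
\cY_u=w\cR-\cQ=\cQ^\perp w\cR,\qquad
\cW_u=\cY_u-\cX_u-\theta[u,\cQ].
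\]
These operators vanish for $u=0$, and $\cQ\cW_u\cQ=\cQ^\perp\cW_u\cQ^\perp=0$.

\begin{lem}\label{lem:lip}
For $u,v\in\sU$ and bounded $f\in L_2(\sG)$,
\[
\|[\cX_u,f]\|_\HS^2\lesssim J(f),\qquad
\|\cX_u-\cX_v\|_\HS^2+\|\cW_u-\cW_v\|_\HS^2\lesssim J(u-v).
\]
The integral kernels satisfy
\begin{equation}\label{eq:kernel}
|\cW_u(x,x+g)|\lesssim|\Delta_gu(x)|\,F(x,g),\qquad F(x,g):=|\cX_u(x,x+g)|+|K(g)||\Delta_gu(x)|,
\end{equation}
and $\|F\|_2^2\lesssim J(u)$.
\end{lem}

\begin{proof}
Let $\Pi=\cR w=(\cQ w\cQ+\cQ^\perp)^{-1}\cQ w$. Since $f$ commutes with $w$, the Leibniz rule writes $[\Pi,f]$ as a sum of four terms, each of which is $[\cQ,f]$ multiplied on both sides by operators of norm $\lesssim1$. Thus $\|[\Pi,f]\|_\HS^2\lesssim J(f)$, and the first bound follows.

Now take $f=u-v$ and differentiate along the segment from $v$ to $u$. We have $\dot\cR=-\theta\cR wf\cR$ and $\Pi^2=\Pi$, so
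\[
\dot\Pi=\theta\,\Pi f(1-\Pi)=\theta\,[\Pi,f](1-\Pi).
\]
This gives the bound for $\cX_u-\cX_v$. The adjoint of $\cY_u$ is the operator $\cX_u$ formed with $\bar\theta$, so the bound also holds for $\cY$, and hence for $\cW$. Taking $v=0$ gives $\|F\|_2^2\lesssim J(u)$.

Finally, $\cY_u-\cX_u=w\Pi w^{-1}-\Pi$ and $\Pi=\cQ+\cX_u$. With $z=\theta(u(x)-u(y))$, it follows that
\[
\cW_u(x,y)=(e^z-1)\cX_u(x,y)+(e^z-1-z)K(x-y),
\]
which implies \eqref{eq:kernel}.
\end{proof}

Using the principal logarithm on the range of $\cQ$, define
\[
\Phi_\theta(u)=\tr\log(\cQ w\cQ)-\theta|\sB|\int u-\frac{\theta^2}2J(u).
\]
Along a segment in $\sU$ with direction $\psi$, the operator $\cQ(w-1)\cQ$ is continuously differentiable in trace norm. The derivative of $\Phi_\theta$ at $u$ is therefore
\begin{equation}\label{eq:deriv}
\theta\tr(\cQ\psi w\cR)-\theta\tr(\cQ\psi\cQ)-\theta^2\tr(\cQ\psi\cQ^\perp u\cQ)
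=\theta\tr(\cQ\psi\cQ^\perp\cW_u).
\end{equation}
By Lemma~\ref{lem:lip} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:crude}
|\Phi_\theta(u)-\Phi_\theta(v)|\lesssim\big(J(u)+J(v)\big)^{1/2}J(u-v)^{1/2}.
\end{equation}

\subsection{Averaging along progressions}

The next lemma splits the derivative \eqref{eq:deriv} into two parts, one governed by $\delta_\sB$ and the other by $\delta_\sA$. For a Hilbert--Schmidt operator $\cE$, we write $\widehat\cE(\xi,\xi')$ for its kernel in the frequency domain.

\begin{lem}\label{lem:lines}
Let $\psi\in L_1(\sG)$ be real with $|\psi|\le1$, and let $m\ge1$. Define a Hilbert--Schmidt operator $\cZ$ by its kernel
\[
\cZ(x+g,x)=K(g)\zeta(x,g),\qquad\zeta(x,g)=\frac1m\sum_{j=0}^{m-1}\psi(x-jg),
\]
and put $\cE=\cQ(\psi-\cZ)\cQ^\perp-\cQ^\perp\cZ\cQ$. Then for $u\in\sU$,
\begin{align}
\tr(\cQ\psi\cQ^\perp\cW_u)&=\tr(\cE\cW_u)+\tr(\cZ\cW_u),\label{eq:split}\\
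\int|\widehat\cE(\xi,\xi-\eta)|^2\dif\xi&\le|\widehat\psi(\eta)|^2\delta_\sB(\eta).\label{eq:lineB}
\end{align}
If $u$ is the convolution of $a$ with a probability measure, then also
\begin{equation}\label{eq:lineA}
\int|\Delta_gu(x)|\,\zeta(x,g)^2\dif x\le\frac{\|\psi\|_2^2}m+2\delta_\sA(g).
\end{equation}
\end{lem}

\begin{proof}
Identity \eqref{eq:split} holds because the diagonal blocks of $\cW_u$ vanish. Translating $\xi$ by $j\eta$ gives, in the $L_2$ sense,
\[
\iint\chi_\xi(x+g)\overline{\chi_{\xi-\eta}(x)}\,\widehat\psi(\eta)\,b(\xi+j\eta)\dif\xi\dif\eta=K(g)\psi(x-jg).
\]
Hence $\widehat\cZ(\xi,\xi-\eta)=\widehat\psi(\eta)\frac1m\sum_jb(\xi+j\eta)$. Inspecting the two blocks of $\cE$, we find
\[
|\widehat\cE(\xi,\xi-\eta)|=|\widehat\psi(\eta)|\,\frac1m\sum_{j=0}^{m-1}1\big\{b(\xi-\eta)\ne b(\xi)\ne b(\xi+j\eta)\big\}.
\]
For $b_0,b_1,b_2\in\{0,1\}$ we have $2\cdot1\{b_0\ne b_1\ne b_2\}=|b_0-b_1|+|b_1-b_2|-|b_0-b_2|$. So the $j$th indicator has integral $\omega_\sB(\eta)+\omega_\sB(j\eta)-\omega_\sB((j+1)\eta)$ in $\xi$. The average of these numbers is $\delta_\sB(\eta)$. An average of indicators dominates its square, and \eqref{eq:lineB} follows.

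For \eqref{eq:lineA}, put $T_u(x)=\sum_{j=0}^{m-1}|\Delta_gu(x+jg)|$. By convexity and a change of variables, the left side is at most
\[
\frac1m\int\psi^2\,T_u\le\frac{\|\psi\|_2^2}m+\frac1m\int(T_u-1)_+.
\]
Jensen's inequality gives $\int(T_u-1)_+\le\int(T_a-1)_+$. Since $|\Delta_{mg}a|\le\min(1,T_a)$, the last integral is at most $\int(T_a-|\Delta_{mg}a|)=2m\,\delta_\sA(g)$.
\end{proof}

\subsection{Summation over scales}

\begin{prop}\label{prop:det}
If $\varepsilon_r\le1$, then $|\Phi_\theta(a)|\lesssim V\sqrt{\varepsilon_r}$.
\end{prop}

\begin{proof}
Let $m=r^5$, and let $\beta$ be the expression in parentheses in \eqref{eq:eps}. Thus $\beta\ge r^{-2}$ and $\varepsilon_r=D_m/V+L^2\beta$.

\emph{Step 1: the scales.} For $t>0$, the probability measure $\pi_t=e^{-t|\sB|}\sum_{j\ge0}t^j\nu_\sB^{*j}/j!$ on $\sG$ has Fourier transform $e^{-t\omega_\sB}$. For $k\in\Z$ put
\[
t_k=\frac{r^{k-1}}{|\sB|},\qquad a_k=a*\pi_{t_k}\in\sU,\qquad\sS_k=\{g:\omega_\sA(g)\le t_kV\}.
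\]
By \eqref{eq:V} and Markov's inequality, $\nu_\sB(\sG\setminus\sS_k)\le1/t_k$. We need two further estimates:
\begin{align}
|\widehat f|\le e^{-t_k\omega_\sB}|\widehat a|\quad&\Longrightarrow\quad\int_{\sS_{k-2}}\|\Delta_gf\|_2^2\dif\nu_\sB\le2\beta V,\label{eq:low}\\
|\widehat f|\le(1-e^{-t_k\omega_\sB})|\widehat a|\quad&\Longrightarrow\quad\|f\|_2^2\le t_kV\ \text{ and }\ \|f\|_2^2\,\nu_\sB(\sG\setminus\sS_{k+2})\le\beta V.\label{eq:high}
\end{align}
The integral in \eqref{eq:low} is at most $2\int_{\sS_{k-2}\times\widehat\sG}e^{-2t_k\omega_\sB}\dif\mu$. If $g\in\sS_{k-2}$ and $\omega_\sA(g)\omega_\sB(\eta)>V/r$, then $t_k\omega_\sB(\eta)>r$, and the integrand is at most $e^{-2r}\le r^{-2}$. The remaining pairs $(g,\eta)$ lie in the set in \eqref{eq:eps}. This proves \eqref{eq:low}. For \eqref{eq:high}, use $(1-e^{-s})^2\le s$.

Let $n=3+\lceil\log_2(|\sA||\sB|/V)\rceil\le CL$. Since $\omega_\sB\le|\sB|$, we have $J(a-a_0)\le V/r^2$. Also $J(a_n)\le|\sA|/t_n\le V/r^2$. As $\Phi_\theta(0)=0$, the bound \eqref{eq:crude} gives
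\begin{equation}\label{eq:ends}
|\Phi_\theta(a)-\Phi_\theta(a_0)|+|\Phi_\theta(a_n)|\lesssim V/r.
\end{equation}

Fix $0\le k<n$, put $\psi=a_k-a_{k+1}$, and let $u$ lie on the segment from $a_{k+1}$ to $a_k$. Then $J(u)\le V$. By \eqref{eq:deriv}, we can bound $\Phi_\theta(a_k)-\Phi_\theta(a_{k+1})$ by estimating the two terms in \eqref{eq:split} uniformly in $u$.

\emph{Step 2: the term $\tr(\cE\cW_u)$.} We write this trace as the integral of the product of the frequency kernels, and split it according to $\eta=\xi-\xi'$.

Where $\omega_\sB(\eta)<1/t_{k+2}$, we have $|\widehat\psi|\le|\widehat a|/r$. By \eqref{eq:lineB} and $\|\cW_u\|_\HS^2\lesssim V$, this region contributes $\lesssim V/r$.

For the other region, note that translating $u$ by $h$ multiplies $\widehat\cW_u(\xi,\xi')$ by $\chi_{\xi-\xi'}(h)$. Apply Lemma~\ref{lem:lip} to $u$ and $u(\cdot+h)$, and average in $h$ with respect to $\pi_{t_{k+2}}$. This gives
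\[
\iint\big(1-e^{-t_{k+2}\omega_\sB(\xi-\xi')}\big)|\widehat\cW_u(\xi,\xi')|^2\dif\xi\dif\xi'
\lesssim p_k:=\int\big(1-e^{-t_{k+2}\omega_\sB}\big)e^{-2t_k\omega_\sB}\omega_\sB\dif\nu_\sA.
\]
The weight on the left is at least $\frac12$ where $\omega_\sB(\eta)\ge1/t_{k+2}$. With $q_k=\int|\widehat a_k-\widehat a_{k+1}|^2\delta_\sB\dif\eta$, we conclude from \eqref{eq:lineB} that
\begin{equation}\label{eq:Eterm}
|\tr(\cE\cW_u)|\lesssim V/r+\sqrt{p_kq_k}.
\end{equation}
Since $r\ge2$, the sum $\sum_k\min(1,t_{k+2}s)e^{-2t_ks}$ is bounded by an absolute constant for $s\ge0$. Also $\sum_k|\widehat a_k-\widehat a_{k+1}|\le|\widehat a|$. Therefore
\begin{equation}\label{eq:sum1}
\sum_kp_k\le CV,\qquad\sum_kq_k\le D_m.
\end{equation}

\emph{Step 3: the term $\tr(\cZ\cW_u)$.} By \eqref{eq:kernel},
\[
|\tr(\cZ\cW_u)|\lesssim\iint F(x,g)\,|K(g)|\,|\Delta_gu(x)|\,|\zeta(x,g)|\dif x\dif g,\qquad\|F\|_2^2\lesssim V.
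\]
For $g\in\sS_{k-2}$, we use $|\zeta|\le1$ and \eqref{eq:low}. For $g\notin\sS_{k+3}$, we use $|\Delta_gu|\le1$, $\|\zeta(\cdot,g)\|_2\le\|\psi\|_2$, and \eqref{eq:high} with index $k+1$. By the Cauchy--Schwarz inequality, each of these regions contributes $\lesssim V\sqrt\beta$.

On the remaining set $\sI_k=\sS_{k+3}\setminus\sS_{k-2}$, put $f=u-a_{k+5}$ and use
\[
|\Delta_gu|\le|\Delta_ga_{k+5}|+\min(|\Delta_gf|,|\Delta_gu|)\le|\Delta_ga_{k+5}|+|\Delta_gf|^{1/2}|\Delta_gu|^{1/2}.
\]
The first summand contributes $\lesssim V\sqrt\beta$, by \eqref{eq:low} with index $k+5$. The second contributes at most
\begin{equation}\label{eq:two}
\left(\int_{\sI_k}\int F^2|\Delta_gf|\dif x\dif g\right)^{1/2}
\left(\int_{\sI_k}\int|\Delta_gu|\,\zeta^2\dif x\dif\nu_\sB\right)^{1/2}.
\end{equation}
We have $\|\psi\|_2^2\,\nu_\sB(\sI_k)\le t_{k+1}V/t_{k-2}=r^3V$. So by \eqref{eq:lineA}, the second integral in \eqref{eq:two} is at most
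\[
q_k':=\frac V{r^2}+2\int_{\sI_k}\delta_\sA\dif\nu_\sB.
\]

In the first integral, $F^2\le2|\cX_u|^2+2|K|^2$. The part involving $K$ is at most $8\int_{\sI_k}\omega_\sA\dif\nu_\sB$, because $\|\Delta_gf\|_1\le4\omega_\sA(g)$. For the part involving $\cX_u$, we use the following bounds for real $y$, which come from $\int_0^\infty|e^{isy}-1|^2s^{-2}\dif s=\pi|y|$:
\[
\pi|y|-\frac4L\le\int_0^L|e^{isy}-1|^2\frac{\dif s}{s^2}\le\min(Ly^2,\pi|y|).
\]
Take $y=\Delta_gf(x)$, and apply Lemma~\ref{lem:lip} to the functions $e^{isf}-1$. We obtain
\begin{align*}
\iint|\cX_u(x,x+g)|^2|\Delta_gf|\dif x\dif g
&\lesssim\frac VL+\int_0^L\|[\cX_u,e^{isf}]\|_\HS^2\frac{\dif s}{s^2}\\
&\lesssim\frac VL+\iint\min\big(L|\Delta_gf|^2,|\Delta_gf|\big)\dif x\dif\nu_\sB.
\end{align*}
The function $f$ satisfies the hypothesis of \eqref{eq:low} with index $k$ and that of \eqref{eq:high} with index $k+5$. We use the first entry of the minimum on $\sS_{k-2}$ and outside $\sS_{k+7}$, and the second entry in between. The first integral in \eqref{eq:two} is then $\lesssim p_k'$, where
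\[
p_k':=\frac VL+L\beta V+\int_{\sS_{k+7}\setminus\sS_{k-2}}\omega_\sA\dif\nu_\sB.
\]
We have shown that
\begin{equation}\label{eq:Zterm}
|\tr(\cZ\cW_u)|\lesssim V\sqrt\beta+\sqrt{p_k'q_k'}.
\end{equation}

\emph{Step 4: summation.} Each $g$ lies in at most nine of the sets $\sS_{k+7}\setminus\sS_{k-2}$. Since $n\le CL$ and $L^2\beta\le\varepsilon_r\le1$, it follows that
\[
\sum_{k=0}^{n-1}p_k'\le CV,\qquad\sum_{k=0}^{n-1}q_k'\le C\varepsilon_rV.
\]
Now sum \eqref{eq:Eterm} and \eqref{eq:Zterm} over $k$, and use \eqref{eq:ends}, \eqref{eq:sum1} and the Cauchy--Schwarz inequality. The result is
\[
|\Phi_\theta(a)|\lesssim LV\sqrt\beta+\sqrt{VD_m}+V\sqrt{\varepsilon_r}\lesssim V\sqrt{\varepsilon_r}.\qedhere
\]
\end{proof}

\subsection{From the determinant to the eigenvalues}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first bound the discrepancy. Since it is at most $1$, we may assume that $\varepsilon_r\le1$. The operators $\cQ a\cQ$ and $\cO_{\sA,\sB}$ have the same nonzero eigenvalues, so
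\[
\Phi_\theta(a)=\sum_l\log\big(1+(e^\theta-1)\lambda_l\big)-\theta\sum_l\lambda_l-\frac{\theta^2}2V.
\]
This function is holomorphic for $|\im\theta|<\pi$. Given $z$ with $y=\im z\in(0,1]$, take $\theta=\int_0^1(t-z)^{-1}\dif t$, so that $e^\theta=1-1/z$. At this point,
\[
\frac1V\frac{\partial\Phi_\theta(a)}{\partial\theta}=\int\frac{\dif\sigma(t)}{t-z}-\int_0^1\frac{\dif t}{t-z}.
\]
Here $e^{|\re\theta|}\le2/y$ and $0<\im\theta\le\pi-2\arctan(2y)\le\pi-2y$. Hence $\kappa\le Cy^{-2}$ on the disc of radius $y$ about $\theta$. By Proposition~\ref{prop:det} and Cauchy's estimate, the last display is at most $Cy^{-p}\sqrt{\varepsilon_r}$ in modulus, with an absolute constant $p\ge1$. Taking imaginary parts, the Poisson integrals at height $y$ of $\sigma$ and of Lebesgue measure on $[0,1]$ differ everywhere by at most this amount.

For an interval $\sI\subset[0,1]$, let $h(t)=(1-y^{-1/3}\operatorname{dist}(t,\sI))_+$. Then $\|h\|_1\le3$ and $|h(t)-h(t')|\le y^{-1/6}|t-t'|^{1/2}$. So $h$ differs from its Poisson integral at height $y$ by at most $Cy^{1/3}$. Consequently
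\[
\sigma(\sI)\le\int h\dif\sigma\le|\sI|+Cy^{1/3}+Cy^{-p}\sqrt{\varepsilon_r}.
\]
Apply this to $[0,x]$ and $[x,1]$ with $y=\varepsilon_r^{1/(4p)}$. We obtain $\disc(\sA,\sB)\le C\varepsilon_r^{\,c}$ with $c=1/(12p)$.

Finally, let $h_\lambda(t)=1/t$ for $t>\lambda$ and $h_\lambda(t)=-1/(1-t)$ for $t\le\lambda$. Then
\[
\cN(\lambda)-|\sA||\sB|=V\int h_\lambda\dif\sigma,\qquad\int_0^1h_\lambda(t)\dif t=\log\frac{1-\lambda}\lambda.
\]
The total variation of $h_\lambda$ on $[0,1]$ is at most $2/(\lambda(1-\lambda))$, and integration by parts gives \eqref{eq:main}.
\end{proof}

\section{Proofs of Theorem~\ref{thm:per} and Corollary~\ref{cor:lca}}\label{app:per}

\begin{proof}[Proof of Theorem~\ref{thm:per}]
Let $|g|$ and $|\eta|$ be the Euclidean lengths of the shortest representatives of $g$ and $\eta$.

\emph{Step 1: basic bounds.} We claim that
\begin{equation}\label{eq:basic}
\begin{gathered}
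|1-\chi_\eta(g)|\le2\pi|g||\eta|,\qquad\omega_\sA(g)\le P_\sA|g|,\qquad\omega_\sB(\eta)\le P_\sB|\eta|,\\
\nu_\sA\{|\eta|>s\}\le P_\sA/s,\qquad\nu_\sB\{|g|>s\}\le P_\sB/s\qquad(s>0).
\end{gathered}
\end{equation}
The first bound is clear. Passing from $\sA$ to $\widetilde\sA$ does not change $\omega_\sA$ on $\sG$. So the standard translation estimate for sets of finite perimeter gives, for any representative of $g$,
\begin{equation}\label{eq:BV}
2\omega_\sA(g)\le\int_{\partial^*\widetilde\sA}|g\cdot n|,
\end{equation}
where $\partial^*$ is the reduced boundary. This proves the second bound.

For the tail of $\nu_\sA$, let $g$ be random with independent centered coordinates of variance $s^{-2}$. In a continuous factor we take a Gaussian. In a factor of spacing $h$ we take $h$ times the difference of two independent Poisson variables of mean $(2h^2s^2)^{-1}$. Since $1-\cos2\pi x\ge8x^2$ for $|x|\le\frac12$, we have $0\le\E\chi_\eta(g)\le e^{-8|\eta|^2/s^2}$. Also $\E|g\cdot n|\le1/s$. By \eqref{eq:BV},
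\[
(1-e^{-8})\,\nu_\sA\{|\eta|>s\}\le\E\,\omega_\sA(g)\le P_\sA/(2s).
\]
The bounds for $\sB$ are proved in the same way.

\emph{Step 2: the last term in \eqref{eq:eps}.} For $0<\rho\le1$, \eqref{eq:basic} gives
\begin{equation}\label{eq:rho}
\int\min(|\sA|,\rho P_\sA|g|)\dif\nu_\sB\le\int_0^{|\sA|}\min\Big(|\sB|,\frac{\rho M}x\Big)\dif x
\le\rho M\Big(1+\Lambda+\log\frac1\rho\Big).
\end{equation}
Taking $\rho=1$ shows that $V\le2M\Lambda$. We claim next that
\begin{equation}\label{eq:nondeg}
\mu\{\omega_\sA\omega_\sB\le\rho^3M\}\le C\sqrt\rho\,M\Lambda.
\end{equation}
On this set, at least one of the inequalities $\omega_\sA(g)\le\rho P_\sA|g|$, $\omega_\sB(\eta)\le\rho P_\sB|\eta|$ and $|g||\eta|\le\rho$ holds. The marginals of $\mu$ are $\omega_\sA\dif\nu_\sB$ and $\omega_\sB\dif\nu_\sA$, so the first two cases are covered by \eqref{eq:rho} and its analogue for $\sB$. In the third case, fix $g\neq0$. The tail bound gives $\int_{|\eta|\le s}|\eta|^2\dif\nu_\sA\le2P_\sA s$, and hence
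\[
\int_{|\eta|\le\rho/|g|}(1-\re\chi_\eta(g))\dif\nu_\sA\le\min(|\sA|,4\pi^2\rho P_\sA|g|).
\]
Another use of \eqref{eq:rho} proves \eqref{eq:nondeg}.

\emph{Step 3: the first term in \eqref{eq:eps}.} We show that
\begin{equation}\label{eq:Dm}
D_m\le CM\sqrt{\Lambda\log m}\qquad\text{for }m\ge\max(2,\Lambda).
\end{equation}
Let $b_s$ be the convolution of $1_{\widetilde\sB}$ with a centered Gaussian whose coordinates are independent of variance $s^2$. The function $P(s)=\|\nabla b_s\|_1$ is nonincreasing and at most $P_\sB$. By the analogue of \eqref{eq:BV}, $\|1_{\widetilde\sB}-b_s\|_1\le sP_\sB$. Placing one derivative on the Gaussian gives $\|(v\cdot\nabla)^2b_s\|_1\le|v|^2P_\sB/s$ for every vector $v$.

Let $|\eta|\le s$, $s'=s/m$ and $s''=m^2s$. These bounds and Taylor's formula give
\begin{align*}
2\omega_\sB(\eta)&\le\|\eta\cdot\nabla b_{s'}\|_1+2sP_\sB/m,\\
2\omega_\sB(m\eta)&\ge\|\Delta_{m\eta}b_{s''}\|_1\ge m\|\eta\cdot\nabla b_{s''}\|_1-sP_\sB.
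\end{align*}
To compare the two norms, let $Y$ be an integrable random vector and let $v$ be a unit vector with $\E Y=|\E Y|v$. Since $\big|Y-|Y|v\big|^2=2|Y|(|Y|-Y\cdot v)$,
\[
\E|\eta\cdot Y|-|\eta\cdot\E Y|\le2|\eta|\,\E\big|Y-|Y|v\big|\le2|\eta|\,(2\E|Y|)^{1/2}\big(\E|Y|-|\E Y|\big)^{1/2}.
\]
Take $Y=\nabla b_{s'}(\xi+h)$, where the Gaussian $h$ is chosen so that $\E Y=\nabla b_{s''}(\xi)$. Integrating in $\xi$ and using the Cauchy--Schwarz inequality, we arrive at
\begin{equation}\label{eq:shell}
\delta_\sB(\eta)\le Cs\Big(\sqrt{P_\sB\big(P(s/m)-P(m^2s)\big)}+P_\sB/m\Big)\qquad(|\eta|\le s).
\end{equation}

By \eqref{eq:basic} and $\delta_\sB\le\omega_\sB\le|\sB|$, the regions $|\eta|\le P_\sA/|\sA|$ and $|\eta|>|\sB|/P_\sB$ each contribute at most $M$ to $D_m=\int\delta_\sB\dif\nu_\sA$. The rest is covered by at most $C\Lambda$ dyadic shells $s/2<|\eta|\le s$, of $\nu_\sA$-measure at most $2P_\sA/s$. The intervals $[s/m,m^2s]$ overlap at most $C\log m$ times, so the monotonicity of $P$ gives
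\[
\sum_s\big(P(s/m)-P(m^2s)\big)\le CP_\sB\log m.
\]
Summing \eqref{eq:shell} over the shells with the Cauchy--Schwarz inequality proves \eqref{eq:Dm}.

\emph{Step 4: conclusion.} If $V\le M$, then \eqref{eq:per} follows at once from \eqref{eq:main}. Otherwise $L\le2\Lambda$. Take $\rho=\Lambda^{-6}$ and $r=\lceil2\Lambda^{19}\rceil$, so that $V/r\le\rho^3M$. By \eqref{eq:nondeg} and \eqref{eq:Dm},
\[
\varepsilon_rV\le CM\sqrt{\Lambda\log(e\Lambda)}+CM\le CM\Lambda^{2/3}.
\]
With the exponent $c<1$ of Theorem~\ref{thm:main}, we get $V\varepsilon_r^{\,c}=V^{1-c}(\varepsilon_rV)^c\le CM\Lambda^{1-c/3}$. Now \eqref{eq:main} gives \eqref{eq:per}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lca}]
In this proof, constants may depend on $\sB$ and $\sH_0$. The set $\sB$ is invariant under the annihilator of $\sH$. Hence $\nu_\sB$ is carried by $\sH$, and $\omega_\sB(\eta)$ can be computed in $\widehat\sH$ from the restriction $\eta|_\sH$.

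For $g\in\sH$, let $|g|$ be $1$ plus the Euclidean length of its component in $\R^{d_1}\times\Z^{d_2}$. Put $|\eta|=1$ if $\eta$ is nontrivial on $\sK$. Otherwise let $|\eta|$ be the minimum of $1$ and the length of $\eta|_\sH$ in $\R^{d_1}\times\T^{d_2}$.

Then \eqref{eq:basic} holds for $g\in\sH$, with $P_\sA$ replaced by $C_1S$ and $P_\sB$ by a large constant $C_1$. Indeed, the bounds for $\chi_\eta$ and $\omega_\sB$ are as before when $|\eta|<1$ and are trivial when $|\eta|=1$. The bound for $\omega_\sA$ follows from subadditivity. The tail of $\nu_\sA$ vanishes for $s\ge1$. For $s<1$ we use the random element of Step 1 with an independent uniform coordinate in $\sK$, and note that $\E|g|\le C/s$. The tail bound for $\nu_\sB$ is trivial for $s\le2$, and for $s>2$ it follows as in Step 1 from a Gaussian in $\R^{d_1}\times\T^{d_2}$.

Steps 2 and 4 apply without change. In Step 3, the set $\{|\eta|=1\}$ contributes at most $|\sB|\,\nu_\sA\{|\eta|>\frac12\}\le CS$. For $|\eta|<1$, the proof of \eqref{eq:shell} applies when we smooth on each copy of $\R^{d_1}\times\T^{d_2}$ and integrate over all of $\widehat\sH$. So the conclusions of Theorem~\ref{thm:per} hold with $M=C_1^2S$, which gives the corollary.
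\end{proof}

\section{Proof of Theorem~\ref{thm:convex}}\label{app:convex}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Define the norms $h_\sA(v)=\frac12\int_{\partial\sA}|v\cdot n|$ and $h_\sB(v)=\frac12\int_{\partial\sB}|v\cdot n|$. Then
\[
I=2\int_{\partial\sB}h_\sA(n)=2\int_{\partial\sA}h_\sB(n).
\]
The eigenvalues, $|\sA||\sB|$ and $I$ are unchanged when an invertible linear map is applied to $\sB$ and its inverse transpose to $\sA$. By John's ellipsoid theorem, we may therefore assume that $\alpha|v|\le h_\sB(v)\le\sqrt d\,\alpha|v|$ for some $\alpha>0$. Summing over the coordinate vectors gives $P_\sB\le2d^{3/2}\alpha$, and clearly $I\ge2\alpha P_\sA$. With $M$ and $\Lambda$ as in Theorem~\ref{thm:per}, it follows that
\[
I\le M\le d^{3/2}I,\qquad\Lambda\le\Lambda_0.
\]
The theorem is trivial unless $\Lambda_0$ exceeds a large multiple of $\log(ed)$. So we may assume that $\log(|\sA||\sB|/M)\ge\Lambda_0/2$.

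By the Brunn--Minkowski inequality, $t\mapsto|\sB\cap(\sB+tv)|$ is log-concave, and its right derivative at $0$ is $-h_\sB(v)$. Hence
\begin{equation}\label{eq:cov}
\tfrac12\min(|\sB|,h_\sB)\le|\sB|\big(1-e^{-h_\sB/|\sB|}\big)\le\omega_\sB\le\min(|\sB|,h_\sB),
\end{equation}
and the same holds for $\sA$.

We first bound $V$ from below. With $t_*=P_\sB/|\sB|$, \eqref{eq:cov} gives
\[
\omega_\sB(\eta)\ge\frac14\int_{\partial\sB}\min(|\eta\cdot n|,1/t_*)\ge c\int_{\partial\sB}\int_{t_*}^\infty(1-\cos(2\pi t\,\eta\cdot n))\frac{\dif t}{t^2}.
\]
Integrate with respect to $\nu_\sA$, and use $\omega_\sA(tn)\ge\frac12t\,h_\sA(n)$ for $t\le|\sA|/P_\sA$. We obtain
\begin{equation}\label{eq:Vlow}
V\ge cI\log(|\sA||\sB|/M)\ge cI\Lambda_0.
\end{equation}
In particular $L\le C\Lambda_0$.

Next we bound $D_m$ for $m\ge2$. By \eqref{eq:cov}, $\delta_\sB\le h_\sB\min(mh_\sB/|\sB|,1,|\sB|/h_\sB)$. In the integral $2h_\sB(\eta)=\int_{\partial\sB}|\eta\cdot n|$, the points with $P_\sB|\eta\cdot n|<h_\sB(\eta)$ contribute at most $h_\sB(\eta)$. At all other points, $\alpha|\eta\cdot n|\le h_\sB(\eta)\le P_\sB|\eta\cdot n|$. Therefore
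\[
\delta_\sB(\eta)\le\int_{\partial\sB}|\eta\cdot n|\min\Big(\frac{mP_\sB|\eta\cdot n|}{|\sB|},\,1,\,\frac{|\sB|}{\alpha|\eta\cdot n|}\Big).
\]
The argument of Step 1 in Appendix~\ref{app:per}, with $g$ a Gaussian multiple of $n$, gives $\nu_\sA\{|\eta\cdot n|>s\}\le2h_\sA(n)/s$. Summing over dyadic ranges of $|\eta\cdot n|$, we get
\begin{equation}\label{eq:Dconv}
D_m\le CI\log(emP_\sB/\alpha)\le CI\log(md).
\end{equation}

Finally, take $\rho=(d\Lambda_0)^{-6}$ and $r=\lceil2(d\Lambda_0)^{19}\rceil$. Then $V/r\le2M\Lambda/r\le\rho^3M$, so \eqref{eq:nondeg} gives $\mu\{\omega_\sA\omega_\sB\le V/r\}\le CI\Lambda_0^{-2}$. Together with \eqref{eq:Vlow} and \eqref{eq:Dconv}, this shows that $\varepsilon_r\le C\log(ed\Lambda_0)/\Lambda_0$. Theorem~\ref{thm:main} completes the proof.
\end{proof}

\end{document}
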